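# A Short Proof of the Optimality of Beta(2/3,2/3) Random Search for the Maximum of Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian path on the unit interval is observed at $n$ independent sites drawn from a fixed distribution. Al-Mharmah and Calvin showed that the Beta(2/3,2/3) density minimizes the limit of $\sqrt n$ times the expected error in approximating the maximum. We give a short proof based on an exact formula for the expected error when the two endpoints are also observed. The proof needs no limit law for the error and no approximation by step densities. It shows that for every other fixed distribution even the lower limit is strictly larger.

**Key words:** Global optimization, random search, Brownian bridge, occupation time.

## 1. Introduction

A random non-adaptive algorithm estimates the maximum of a function on $[0,1]$ by the largest of its values at $n$ independent, identically distributed sites. Al-Mharmah and Calvin (1996) asked which site distribution gives the smallest mean error, as $n\to\infty$, when the function is a Brownian path. They found that the answer is Beta(2/3,2/3). Our purpose is to prove their theorem more simply.

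Their argument splits the path at its maximizer into two Brownian meanders and rescales these to three-dimensional Bessel processes. It then uses time reversal to find the law of the minimum of a Bessel process sampled at Poisson times. This is carried out for step densities, and the optimal density is obtained by refining the steps. Limit laws for the error are also the subject of Calvin and Glynn (1997) and, for a class of diffusions, of Calvin and Glynn (1996), who identify optimal random algorithms in that setting. The mean error for uniformly distributed sites had been found by Calvin (1995).

We compute the mean directly. The error is the length of the set of levels that the path exceeds but the observations do not. Between its first and last visits to a level, the path is a Brownian bridge. This gives an exact formula once the endpoints are counted as observed. Fatou's lemma then yields a lower bound for all distributions, and dominated convergence shows that the bound is the limit for densities bounded away from zero. Thus we avoid the passages from weak convergence to convergence of means, and from step densities to general ones, which the original proof leaves implicit.

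Several ingredients have been used before. Bisewski, Crommelin and Mandjes (2017) condition on the first passage time to bound the probability that a grid misses the crossing of a fixed level. Aurzada, Döring and Pitters (2024) exploit the identity between moments of an occupation time and the probability that a process is positive at independent random times. The facts about last zeros and bridges go back to Lévy (1939). The variational problem at the end is the continuous form of the one solved by Al-Mharmah and Calvin. Our contribution is the formula of Lemma 3.1 and the route from it to the theorem.

Section 2 fixes the notation and states the classical facts that we use. The proof is in Section 3, and Section 4 comments on its scope.

## 2. Notation

Let $f$ be a standard Brownian motion and let $f^*=\max_{0\le t\le1}f(t)$. The sites $t_1,t_2,\ldots$ are independent of each other and of $f$, with a common distribution $G$ on $[0,1]$. We write $g$ for the density of $G$; if $G$ has a singular part, $g$ is the density of its absolutely continuous part. Put

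$$M_n=\max_{1\le i\le n}f(t_i),\qquad \Delta_n=f^*-M_n,\qquad \widetilde\Delta_n=f^*-\max\{M_n,f(0),f(1)\}.$$

So $\Delta_n$ is the error, and $\widetilde\Delta_n\le\Delta_n$ is the error when the endpoints are observed as well. We denote Lebesgue measure by $|\cdot|$, the beta function by $\mathcal B$, and the arcsine density by

$$h(v)=\frac1{\pi\sqrt{v(1-v)}},\qquad 0<v<1.$$

For a standard Brownian bridge $b$ on $[0,1]$, let

$$S=\{u\in[0,1]:b(u)>0\},\qquad U=|S|.$$

We use three classical facts about Brownian motion. For (A) and (B) see Revuz and Yor (1991, Chapter III and Chapter XII, Exercise 3.8).

**(A)** The first passage time $T_y$ of $f$ to a level $y>0$ has density $y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$. The integral of this density over $y>0$ is $(2\pi t)^{-1/2}$.

**(B)** Let $\gamma$ be the last zero in $[0,\ell]$ of a standard Brownian motion $W$. Then $\gamma$ has density $1/(\pi\sqrt{r(\ell-r)})$ on $0<r<\ell$, the process $b(u)=\gamma^{-1/2}W(\gamma u)$ is a standard bridge, and $W(\ell)$ is negative with probability $1/2$. Moreover $\gamma$, $b$ and the sign of $W(\ell)$ are independent.

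**(C)** $U$ is uniformly distributed on $(0,1)$.

We recall the standard cyclic-shift proof of (C); see Knight (1996) for general results of this kind. For fixed $s$, the process $u\mapsto b((s+u)\bmod 1)-b(s)$ is again a standard bridge, as its increment variances show. Hence $U$ has the law of $|\{u:b(u)>b(s)\}|$, and this remains true if $s$ is uniform and independent of $b$. Given $b$, the law of $b(s)$ almost surely has no atoms, because $b$ takes equal values at two independent uniform times with probability zero. So $|\{u:b(u)>b(s)\}|$ is uniform by the probability integral transform.

We also use Lebesgue's differentiation theorem (Rudin 1987, Chapter 7) in the following form. For almost every $v\in(0,1)$, as $r\downarrow0$,

$$G(A)=g(v)|A|+o(r)\quad\text{uniformly over Borel sets }A\subset[v-r,v+r].\tag{1}$$

## 3. Optimal Random Algorithm

The first lemma expresses the mean of $\widetilde\Delta_n$ through the probability that all the sites miss a shrunken copy of $S$. For $v,r\in(0,1)$ define

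$$A_{v,r}=(1-r)v+rS.$$

This set lies in $[0,1]\cap[v-r,v+r]$ and has measure $rU$.

LEMMA 3.1. *For every distribution $G$ on $[0,1]$ and every $n\ge1$,*

$$E\widetilde\Delta_n=\frac1{\sqrt{8\pi}}\int_0^1h(v)\int_0^1E\big[(1-G(A_{v,r}))^n\big]\,\frac{dr}{\sqrt r}\,dv.\tag{2}$$

*Proof.* The variable $\widetilde\Delta_n$ is the length of the set of levels $y>0$ such that $T_y<1$, $f(1)<y$, and none of the $n$ sites lies in $D_y=\{t\in[0,1]:f(t)>y\}$. Averaging first over the sites gives

$$E\widetilde\Delta_n=\int_0^\infty E\big[(1-G(D_y))^n;\ T_y<1,\ f(1)<y\big]\,dy.$$

Given $T_y=t<1$, the process $W(s)=f(t+s)-y$ is a standard Brownian motion on $[0,1-t]$, by the strong Markov property. Apply (B) with $\ell=1-t$. The event $f(1)<y$ is the event $W(\ell)<0$. On this event $f$ is below $y$ both before time $t$ and after time $t+\gamma$, so $D_y=t+\gamma S$. The conditional expectation is therefore

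$$\frac12\int_0^{1-t}E\big[(1-G(t+rS))^n\big]\,\frac{dr}{\pi\sqrt{r(1-t-r)}},$$

which does not depend on $y$. Integrating against the density of $T_y$ and then over $y$, we get from (A)

$$E\widetilde\Delta_n=\frac1{\sqrt{8\pi}}\iint_{t,r>0,\ t+r<1}E\big[(1-G(t+rS))^n\big]\,\frac{dt}{\pi\sqrt{t(1-r-t)}}\,\frac{dr}{\sqrt r}.$$

For fixed $r$, the substitution $t=(1-r)v$ turns $dt/(\pi\sqrt{t(1-r-t)})$ into $h(v)\,dv$, and (2) follows. All integrands are nonnegative, which justifies the changes in the order of integration. ∎

To describe the limit, put

$$J(g)=\frac1{\sqrt2}\int_0^1\frac{h(v)}{\sqrt{g(v)}}\,dv,$$

with the convention $1/0=\infty$.

LEMMA 3.2. *For every distribution $G$ on $[0,1]$,*

$$\liminf_{n\to\infty}\sqrt n\,E\Delta_n\ge J(g).\tag{3}$$

*If $g\ge c$ almost everywhere for some constant $c>0$, then $\sqrt n\,E\Delta_n\to J(g)$.*

*Proof.* Setting $r=x/n$ in (2) gives

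$$\sqrt n\,E\widetilde\Delta_n=\frac1{\sqrt{8\pi}}\int_0^1h(v)\,E\int_0^n\big(1-G(A_{v,x/n})\big)^n\,\frac{dx}{\sqrt x}\,dv.\tag{4}$$

By (1), for almost every $v$ we have $nG(A_{v,x/n})\to g(v)xU$, for every $x>0$ and every bridge path. Hence the $n$th power in (4) tends to $e^{-g(v)xU}$. By (C), $EU^{-1/2}=2$, so

$$E\int_0^\infty e^{-axU}\,\frac{dx}{\sqrt x}=\sqrt{\frac\pi a}\;EU^{-1/2}=2\sqrt{\frac\pi a},\qquad a\ge0.\tag{5}$$

The pointwise limit of the integrand in (4) therefore has integral $J(g)$, constant factor included. Since $\Delta_n\ge\widetilde\Delta_n$, Fatou's lemma proves (3).

Now suppose that $g\ge c>0$. The $n$th power in (4) is then at most $e^{-cxU}$, and this bound is integrable by (5). Dominated convergence gives $\sqrt n\,E\widetilde\Delta_n\to J(g)$.

It remains to remove the two extra observations. We have

$$0\le\Delta_n-\widetilde\Delta_n\le(f(0)-M_n)^++(f(1)-M_n)^+.$$

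Let $\sigma$ be the leftmost of the $n$ sites. Since $P(\sigma>u)\le e^{-cnu}$, we have $E(f(\sigma)-f(0))^2=E\sigma\le1/(cn)$. As $M_n\ge f(\sigma)$, the Cauchy–Schwarz inequality gives

$$\sqrt n\,E(f(0)-M_n)^+\le\sqrt n\,E\big[|f(\sigma)-f(0)|;\ M_n<f(0)\big]\le\sqrt{P(M_n<f(0))/c}.$$

The right side tends to zero, because almost surely the sites are dense and so $M_n\uparrow f^*>f(0)$. The same argument with the rightmost site applies to $f(1)$, since also $f^*>f(1)$ almost surely. ∎

The theorem of Al-Mharmah and Calvin now follows from Hölder's inequality.

THEOREM 3.1. *If the sites are drawn independently from the Beta(2/3,2/3) density*

$$g_*(t)=\frac{[t(1-t)]^{-1/3}}{\mathcal B(2/3,2/3)},\qquad0<t<1,$$

*then*

$$\lim_{n\to\infty}\sqrt n\,E\Delta_n=C_*:=\frac{\mathcal B(2/3,2/3)^{3/2}}{\pi\sqrt2}.$$

*If they are drawn independently from any other fixed distribution on $[0,1]$, then*

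$$\liminf_{n\to\infty}\sqrt n\,E\Delta_n>C_*.$$

*Thus Beta(2/3,2/3) is the unique asymptotically optimal random non-adaptive algorithm.*

*Proof.* The density $g_*$ is bounded away from zero, and direct substitution gives $J(g_*)=C_*$. So the first assertion follows from Lemma 3.2.

By (3), it remains to show that $J(g)>C_*$ for every other distribution. We may assume that $J(g)<\infty$, so that $g>0$ almost everywhere. Hölder's inequality and $\int_0^1 g\le1$ give

$$\frac{\mathcal B(2/3,2/3)}{\pi^{2/3}}=\int_0^1\Big(\frac h{\sqrt g}\Big)^{2/3}g^{1/3}\le\Big(\int_0^1\frac h{\sqrt g}\Big)^{2/3}\Big(\int_0^1g\Big)^{1/3}\le\big(\sqrt2\,J(g)\big)^{2/3}.$$

This says that $J(g)\ge C_*$. Equality requires that $\int_0^1 g=1$ and that $h/\sqrt g$ be proportional to $g$ almost everywhere. Then $G$ has no singular part and $g$ is proportional to $h^{2/3}$, so $G$ is the Beta(2/3,2/3) distribution. ∎

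The comparison of three algorithms made by Al-Mharmah and Calvin is also immediate.

THEOREM 3.2. *For the Beta(2/3,2/3), arcsine and uniform densities, the limits of $\sqrt n\,E\Delta_n$ are, respectively,*

$$\frac{\mathcal B(2/3,2/3)^{3/2}}{\pi\sqrt2}\approx0.6623,\qquad\frac{\mathcal B(3/4,3/4)}{\sqrt{2\pi}}\approx0.6760,\qquad\frac1{\sqrt2}\approx0.7071.$$

*Proof.* All three densities are bounded away from zero, so by Lemma 3.2 the limits are $J(g_*)$, $J(h)$ and $J(1)$. These are the displayed beta integrals. ∎

## 4. Conclusions

The optimality of Beta(2/3,2/3) can be read from the single identity (2). The arcsine weight comes from the first and last visits to a level. The factor $g^{-1/2}$ comes from the scaling $r=x/n$, and the constant comes from the mean of $U^{-1/2}$ for a uniform variable $U$.

Lemma 3.2 shows that $\sqrt n\,E\Delta_n\to J(g)$ whenever $g$ is bounded away from zero or $J(g)=\infty$. These two cases include all step densities. The second case can occur even when $G$ has full support, as $g(t)=2t$ shows. For the remaining distributions we have proved only the lower bound (3), which is all that Theorem 3.1 requires. As in the original theorem, the distribution is fixed while $n$ grows, and optimality at a given finite $n$ is not asserted.
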